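\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}

\title{Convergence of Incremental Generative Monte Carlo\\ using Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Zhang's convergence theorem for Incremental Generative Monte Carlo (IGMC). The original proof uses the Azuma--Hoeffding inequality, the Dvoretzky--Kiefer--Wolfowitz inequality, the Glivenko--Cantelli theorem and the almost sure limit of a martingale. We replace all four by computing the variances of two finite sums. Under the same hypotheses, with $M$ observations, $N$ runs and sampling depth $H$, the expected $L^1$ error is at most $\frac{1}{2\sqrt N}+\frac{1}{2\sqrt{M+H}}$. This improves both of the original constants.
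\end{abstract}

\section{Introduction}

Uncertainty about a population mean can be measured by simulating the data that have not been observed. One fits a model, draws a point from it, adds the point to the data and repeats. The spread of the final average over many runs then serves as a posterior distribution. \citet{zhang} calls this procedure \emph{Incremental Generative Monte Carlo} (IGMC). The main theorem of that paper says that, for mean-preserving models on $[0,1]$, $N$ runs of depth $H$ recover the limiting cumulative distribution function (CDF) with expected $L^1$ error $O(N^{-1/2}+H^{-1/2})$.

Several other works study such schemes. IGMC is a form of the predictive resampling of \citet{fhw}. For parametric models, \citet[Theorem~1]{fy} prove a central limit theorem for the error caused by stopping at a finite depth, and they write its variance as a sum over martingale increments. \citet[Lemma~3.3]{vpr} obtain a square-root rate in probability for a variational scheme. For exchangeable binary sequences, \citet[Proposition~3.1]{mps} bound the $L^1$ error of truncation by a second moment, using de Finetti's representation. Each of these results compares a finite run with a limiting random variable. The only proof we know of Zhang's theorem itself is the original one.

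This paper proves that theorem from the fact that a random variable in $[0,1]$ has variance at most $1/4$. The original proof bounds the tail of the distance to a martingale limit by Azuma--Hoeffding. It transfers this bound to CDFs through infinitely many auxiliary runs and Glivenko--Cantelli, controls the Monte Carlo error by Dvoretzky--Kiefer--Wolfowitz, and integrates the two tail bounds. However, the theorem concerns only the expectation of an integral, so it requires neither tail bounds nor uniformity in the argument of the CDF. We also compare only finite depths, so we never construct an infinite run or its limit.

We keep three ideas from \citet{zhang}: the martingale of running means, the division into truncation error and Monte Carlo error, and the comparison of CDFs through indicators. The replacement steps are classical. They are the orthogonality of martingale increments \citep[Chapter~12]{williams}, used as in \citet{fy}; the Cauchy--Schwarz step, as in \citet{mps}; and the pointwise variance bound for an empirical CDF \citep[Section~3]{bl}. Our contribution is the simplification obtained by combining them.

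\section{Preliminary}

Let $Y$ take values in $[0,1]$ and have mean $z$. Since $Y^2\le Y$,
\begin{equation}
\E[(Y-z)^2]=\E[Y^2]-z^2\le z-z^2\le\tfrac14.
\label{eq:var}
\end{equation}
Beyond this we use only $\E|W|\le\sqrt{\E[W^2]}$, Fubini's theorem and bounded convergence. We write $\|f\|_1=\int|f(t)|\,\mathrm dt$. All CDFs below agree outside $[0,1]$, so distances between them are integrals over $[0,1]$.

\section{Second moments as a convergence guarantee}

A \emph{generative approach} $\Phi$ assigns, measurably, a probability distribution on $[0,1]$ to every nonempty finite list of points of $[0,1]$. We fix the observations $\mathcal S=(x_1,\ldots,x_M)\in[0,1]^M$. Our bound is uniform in $\mathcal S$, so it also holds after averaging over random observations.

\subsection{Definition of the target distribution function}

A \emph{run} draws $y_k\sim\Phi(\mathcal S,y_1,\ldots,y_{k-1})$ for $k=1,2,\ldots$ up to some finite depth. Its running means and their CDFs are
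\[
Z_k=\frac{x_1+\cdots+x_M+y_1+\cdots+y_k}{M+k},\qquad F_k(t)=\Pr(Z_k<t).
\]
\citet{zhang} defines the \emph{Incremental Generative Distribution Function} by
\begin{equation}
F_\infty(t)=\lim_{K\to\infty}F_K(t).
\label{eq:limit}
\end{equation}
That definition presupposes that the limit exists. For completeness, Appendix~\ref{app:exist} shows that under the hypothesis of the theorem it exists for all but countably many $t$. This determines $F_\infty$ for the purpose of $L^1$ distances.

\subsection{Convergence of Incremental Generative Monte Carlo}

IGMC makes $N$ independent runs of depth $H$. Their final means $\mu_1,\ldots,\mu_N$ are independent copies of $Z_H$, and the output is the empirical CDF\footnote{Algorithm~1 of \citet{zhang} omits the factor $1/N$, but the proof there uses the normalized function. The algorithm also writes $\le$ for $<$. This affects at most $N$ values of $t$ and no $L^1$ distance.}
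\[
\hat F_{H,N}(t)=\frac1N\sum_{n=1}^N\I(\mu_n<t).
\]
The following is Theorem~1 of \citet{zhang}, with explicit constants.

\begin{theorem}
\label{thm}
Suppose that $\Phi(u_1,\ldots,u_m)$ has mean $(u_1+\cdots+u_m)/m$ for all $m\ge1$ and all $u_1,\ldots,u_m\in[0,1]$. Then, for all $M,H,N\ge1$ and all $\mathcal S\in[0,1]^M$,
\[
\E\bigl\|\hat F_{H,N}-F_\infty\bigr\|_1\le\frac{1}{2\sqrt N}+\frac{1}{2\sqrt{M+H}}.
\]
In particular, the expected $L^1$ error is $O\bigl(\sqrt{1/N}+\sqrt{1/H}\bigr)$.
\end{theorem}

\noindent\textbf{Proof:} Given in Appendix~\ref{app:proof}.

\medskip
For comparison, the bound reached in the original proof is $\sqrt{\pi/(2N)}+\sqrt{2\pi/(M+H)}$. Its two terms are about $2.5$ and $5$ times ours.

\section{Tightness of the bound}

Two examples, which play no part in the proof, show that neither exponent can be improved in a bound uniform over $\Phi$. In both, $M=1$ and $x_1=1/2$, and $\Phi$ returns either the point mass or the Bernoulli distribution with the required mean.

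First, let $\Phi$ be Bernoulli on lists of length one and a point mass otherwise. Then $Z_k=Z_1$ for all $k\ge1$, and $Z_1$ is uniform on $\{1/4,3/4\}$. The expected error is
\[
\tfrac12\,\E\bigl|\tfrac1N\mathrm{Bin}(N,\tfrac12)-\tfrac12\bigr|\sim\frac1{\sqrt{8\pi N}}\qquad(N\to\infty).
\]

Second, given $H$, let $\Phi$ be a point mass on lists of length at most $H$ and Bernoulli otherwise. Then $Z_H=1/2$. After step $H$ the run is a P\'olya urn with both initial weights equal to $a=(H+1)/2$, so its limiting law is $\mathrm{Beta}(a,a)$ \citep{bm}. For every $N$, the error is
\[
\E\bigl|\mathrm{Beta}(a,a)-\tfrac12\bigr|=\frac{\Gamma(2a)}{a\,4^a\,\Gamma(a)^2}\sim\frac1{\sqrt{2\pi H}}\qquad(H\to\infty).
\]

\section{Conclusion and future work}

The convergence rate of IGMC follows from two variance computations, with the original hypotheses and smaller constants. Our argument does not recover the exponential tail bounds that appear as intermediate steps in the original proof. It also leaves the best constants open: the optimal coefficient of $(M+H)^{-1/2}$ lies between $1/\sqrt{2\pi}\approx0.40$ and $1/2$.

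\appendix

\section{Proof of Theorem~\ref{thm}}
\label{app:proof}

\subsection{Distance from $F_H$ to $F_\infty$}

Take one run of depth $K>H$. From $(M+k)Z_k=(M+k-1)Z_{k-1}+y_k$ we get
\[
Z_K-Z_H=\sum_{k=H+1}^K\frac{y_k-Z_{k-1}}{M+k}.
\]
Given $y_1,\ldots,y_{k-1}$, the point $y_k$ has mean $Z_{k-1}$ and the earlier summands are fixed. Hence the cross terms of the square have expectation zero. Applying \eqref{eq:var} conditionally to each $y_k$ gives
\[
\E[(Z_K-Z_H)^2]\le\sum_{k=H+1}^K\frac1{4(M+k)^2}\le\int_{M+H}^\infty\frac{\mathrm du}{4u^2}=\frac1{4(M+H)}.
\]
The indicators $\I(Z_K<t)$ and $\I(Z_H<t)$ differ on an interval of $t$ of length $|Z_K-Z_H|$, so
\begin{equation}
\|F_K-F_H\|_1\le\E\int_0^1\bigl|\I(Z_K<t)-\I(Z_H<t)\bigr|\,\mathrm dt=\E|Z_K-Z_H|\le\frac1{2\sqrt{M+H}}.
\label{eq:finite}
\end{equation}
Let $K\to\infty$. By \eqref{eq:limit} and bounded convergence, $\|F_\infty-F_H\|_1\le1/(2\sqrt{M+H})$.

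\subsection{Distance from $\hat F_{H,N}$ to $F_H$}

For each $t$, $\hat F_{H,N}(t)$ is the average of $N$ independent indicators with mean $F_H(t)$. By \eqref{eq:var} its variance is at most $1/(4N)$, so
\[
\E\|\hat F_{H,N}-F_H\|_1=\int_0^1\E\bigl|\hat F_{H,N}(t)-F_H(t)\bigr|\,\mathrm dt\le\frac1{2\sqrt N}.
\]
The theorem follows by the triangle inequality. \hfill$\square$

\section{Existence of $F_\infty$}
\label{app:exist}

We apply the usual monotonicity argument to \eqref{eq:finite}, which involves only finite depths. Let $G=\liminf_K F_K$, a nondecreasing function. For $s<t$,
\[
(t-s)\bigl(F_K(s)-F_H(t)\bigr)\le\int_s^t\bigl(F_K(u)-F_H(u)\bigr)\,\mathrm du\le\|F_K-F_H\|_1\to0\qquad(H,K\to\infty).
\]
Thus $\limsup_K F_K(s)\le G(t)$. Letting $t\downarrow s$ shows that $F_K(s)\to G(s)$ whenever $G$ is continuous at $s$, which is the case for all but countably many $s$. \hfill$\square$

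\end{document}
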